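# LOCAL APPROXIMATION OF DISCOUNTED MARKOV DECISION PROBLEMS: THE PRICE OF RANDOM TRANSITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Heinz, Rambau, and Tuchscherer showed that the optimal cost of a discounted Markov decision problem (MDP) at one state can be enclosed in an interval of length $\varepsilon$ by inspecting at most $(bd)^{r+1}$ states. Here $b$ bounds the number of actions, $d$ bounds the number of successors of an action, and $r$ is the effective horizon. We allow the enclosure to fail with small probability. For every discount factor $\alpha\ge 1/2$, the factor $d$ can then be replaced by a number that depends only on $b$, is bounded by an absolute constant, and tends to $1$ as $b$ grows. No further factor depending on $\varepsilon$ or $\alpha$ appears. We also prove that $d$ can never be replaced by $1$, for any $b\ge2$ and any discount factor. For fixed $\alpha\ge1/2$ this determines the optimal exponent of $1/\varepsilon$ up to an additive term that is positive but vanishes as $b\to\infty$.

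*Key words and phrases.* Markov Decision Problem, Local Approximation, Multilevel Sampling, Query Complexity.

## 1. INTRODUCTION

An MDP can be too large in three ways: it may have too many states, too many actions per state, or too many successors per action. If only the optimal discounted cost at one initial state is wanted, the number of states is harmless. Heinz, Rambau, and Tuchscherer [HRT, Theorem 3.17] obtain $\varepsilon$-close lower and upper bounds on this cost from the states within $r$ transitions of the initial state, where $r$ grows like $\log(1/\varepsilon)/\log(1/\alpha)$. With $b\ge2$ actions and $d$ successors there are at most $(bd)^{r+1}$ such states.

The factor $b$ is unavoidable. Even with deterministic transitions, one cheap state can be hidden behind any of about $b^r$ action sequences. The factor $d$ is needed for the certified bounds of [HRT], see Remark 3.19 there. In this paper we ask how much of it remains if a small probability of error is accepted.

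It is convenient to compare bounds by their exponent of $1/\varepsilon$. The exponent in [HRT] is $\log(bd)/\log(1/\alpha)$, and the exponent for deterministic transitions is

$$\kappa:=\frac{\log b}{\log(1/\alpha)}.$$

In this comparison a factor polynomial in $1/\varepsilon$ is not negligible, since it changes the base of the $r$-th power.

**1.1. Related Work.** Sparse sampling [KMN02] does not depend on $d$, but its cost is superpolynomial in $1/\varepsilon$. The hiding argument above also goes back to that paper. The planners of [BM12, SKM14, GVM16] adapt to easy instances. Their bounds for the class of all MDPs with $d$ successors still have exponent at least $\log(bd)/\log(1/\alpha)$. Bubeck and Munos [BM10] reach the exponent $\max\{2,\kappa\}$, but they optimize over fixed action sequences, which cannot react to the transitions.

The closest result known to us is due to Beck, Jentzen, Kleinberg, and Kruse [BJKK23]. Their multilevel method is polynomial in $1/\varepsilon$ and independent of $d$. Its sample sizes grow by a factor of at least $4b^2/(1-\alpha)^2$ per Bellman iteration, so its exponent exceeds $2\kappa$. Belomestny [Bel26] determines exact exponents under continuity assumptions on the transitions. We make no such assumptions.

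Several ingredients below are borrowed. Telescoping over accuracy levels is the multilevel Monte Carlo method [Hei98, Gil08], applied to Bellman equations in [BJKK23]. Solving a random subproblem and then treating its few violators is the principle of Clarkson's algorithm [Cla95]. Giving more tests to the candidates that survive is familiar from computing with noisy information [FRPU94]. Our lower bound charges relative entropy to queries, as in bandit problems [KCG16], and tracks its loss through layers of noise, in the spirit of [ES99].

**1.2. Our contribution.** We prove the following.

- For $\alpha\ge1/2$ and failure probability $\delta$, an expected number of $\lceil\log(1/\delta)\rceil(bD_b)^{r+2}$ states suffices, where
$$D_b=1+O\big(\exp(-(\log b)^{1/3}/180)\big).$$
The implied constant is absolute, and $d$ may be unbounded (Theorem 3.5).
- For every $b\ge2$ and every $\alpha\in(0,1)$, the optimal exponent is strictly larger than $\kappa$ once $d$ is a sufficiently large constant (Theorem 4.4).
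- Consequently, for fixed $\alpha\ge1/2$ and unrestricted $d$, the optimal exponent is $\kappa+\exp(-(\log b)^{\Theta(1)})$ as $b\to\infty$ (Corollary 4.6).
- For problems with $H$ stages, no algorithm achieves $b^H\operatorname{poly}(H/\varepsilon)$ (Corollary 4.5).

The main new device is an estimator that checks each action with about one expensive sample. Frequent alarms among these samples imply slack in the error bound, and this slack pays for re-examining them.

**1.3. Outline of the Paper.** Section 2 fixes the model. Section 3 presents the algorithm and proves the approximation theorem. Section 4 constructs hard MDPs and compares the two bounds. Section 5 concludes.

## 2. FORMAL PROBLEM STATEMENT

We use the notation of [HRT]. An MDP $M=(\mathbb S,\mathbb A,p,c)$ has a finite state set $\mathbb S$, action sets with $1\le|\mathbb A(i)|\le b$, transition probabilities $p_{ij}(a)$, and expected stage costs $c_i(a)\in[0,c_{\max}]$, where $c_{\max}>0$. For $\alpha\in(0,1)$, let $v^\alpha$ be the optimal value vector and $v^\alpha_{\max}:=c_{\max}/(1-\alpha)$. Logarithms are natural unless a base is shown.

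An algorithm knows $\alpha$, $b$, and $c_{\max}$. It learns about $M$ by *inspecting* states. Inspecting $i$ reveals $\mathbb A(i)$, all $c_i(a)$, and all $p_{ij}(a)$.

**Problem 2.1.** Given a state $i_0$, an accuracy $0<\varepsilon<v^\alpha_{\max}$, and $\delta\in(0,1)$, compute numbers $\underline v_{i_0}$ and $\overline v_{i_0}$ with

$$\overline v_{i_0}-\underline v_{i_0}\le\varepsilon\qquad\text{and}\qquad \mathbb P\big[\underline v_{i_0}\le v^\alpha_{i_0}\le\overline v_{i_0}\big]\ge1-\delta .$$

Fix $\delta=1/3$. Let $N(\varepsilon)$ be the smallest worst-case expected number of inspections needed on MDPs with at most $b$ actions per state and at most $d$ successors per action. We allow $d=\infty$, meaning no restriction. The *optimal exponent* is

$$q^*(b,d,\alpha):=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$

The radius used in [HRT] is $r:=\lceil\log(\varepsilon/v^\alpha_{\max})/\log\alpha\rceil-1$. It satisfies $\alpha^{r+1}v^\alpha_{\max}\le\varepsilon$.

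In the proofs we pass from costs to normalized *savings*. Put $s_i(a):=(1-\alpha)(1-c_i(a)/c_{\max})$ and $V(i):=1-v^\alpha_i/v^\alpha_{\max}\in[0,1]$. The Bellman equations become

$$V(i)=\max_{a\in\mathbb A(i)}Q_i(a),\qquad Q_i(a):=s_i(a)+\alpha\sum_jp_{ij}(a)V(j).$$

## 3. GUESSES, CHECKS, AND BOUNDS

In this section we construct upper bounds on $V$ of increasing accuracy. Each consists of a cheap guess and a correction that is expensive to sample.

**3.1. Parameters.** Until Theorem 3.5 we assume $\alpha\ge1/2$ and $b\ge b_0$, where $b_0$ is a large absolute constant. Define

$$W:=\Big\lfloor\tfrac1{30}(\log b)^{1/3}\Big\rfloor,\quad \xi:=e^{-W/6},\quad n:=64W^2,\quad R:=12n,\quad J:=8RW,$$

$$\ell:=\lceil\log_2b\rceil,\qquad m:=\big\lceil4(64RW/\xi)^2\log b\big\rceil,\qquad q:=\frac{\log b+2\xi}{\log(1/\alpha)} .$$

Then $W\le J=6144W^3\le\frac14\log b$ and $q\ge\log b$. We have $\log b=\Theta(W^3)$ and $m=W^{O(1)}e^{W/3}$. Hence $b_0$ can be chosen, independently of $\alpha$, so that

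$$W\ge3,\qquad 1+3n\ell\le m,\qquad 16me^W\le\sqrt b,\tag{1}$$

$$\ell e^{-W}+2Rb^{-2}\le\frac{\xi}{64W},\tag{2}$$

$$e^{-\xi}+24m^2e^{-W}+9mb^{-1/4}\le1.\tag{3}$$

A *level* is a real number $u$. With it we associate

$$\eta_u:=e^{-u/q},\qquad h_u:=\eta_u/q,\qquad w_u:=4Wh_u,\qquad \sigma_u:=\xi h_u/16 .$$

Here $\eta_u$ is the target accuracy, $w_u$ is the size of the correction, and $\sigma_u$ is the tolerated sampling error.

**Definition 3.1 (Runs).** A *run* at state $i$ and level $u>0$ is an execution of Algorithm 1 below. Its first phase returns a *guess* $G\in[-w_u,w_u]$. Its second phase, which may be omitted, returns a *flag* $F\in\{0,1\}$. We put

$$\gamma_u(i):=U_{u-W}(i)+\mathbb E[G],\qquad \varphi_u(i):=\mathbb E[F],\qquad U_u(i):=\gamma_u(i)+w_u\varphi_u(i).$$

For $u\le0$, a run returns $G=F=0$ without inspecting anything, and $U_u=\gamma_u=1$, $\varphi_u=0$.

Fix $i$ and $u>0$, and write $\eta,h,w,\sigma$ for the quantities of level $u$. At successor states the run works with three levels

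$$u_k:=u-\log b-\xi+o_k,\qquad (o_1,o_2,o_3):=(0,1,J).$$

All three are at most $u-W$. For $a\in\mathbb A(i)$ and $k\in\{1,2,3\}$ define

$$\Gamma_k(a):=s_i(a)+\alpha\sum_jp_{ij}(a)\gamma_{u_k}(j),\qquad \Phi_k(a):=\sum_jp_{ij}(a)\varphi_{u_k}(j),$$

$$Z_k(a):=\Gamma_k(a)+\tfrac12Rw\,\Phi_k(a)+\tfrac12o_kh .$$

To *draw a $k$-flag* for $a$ means to sample $j$ from $p_{i\cdot}(a)$, make a run at $j$ and level $u_k$, and take its flag. The result is $1$ with probability $\Phi_k(a)$.

**3.2. Estimates.** By Definition 3.1, each of $U_{u-W}(i)$, $\Gamma_k(a)$, and $Z_k(a)$ is a known constant plus a finite sum $\sum_{t\ge0}\mathbb E[X_t]$, as follows.

- For $U_{u-W}(i)$, let $X_t=G+w_{u'}F$ for a run at $i$ and level $u'=u-(t+1)W$.
- For $\Gamma_k(a)$ and $Z_k(a)$, use a run at a random successor and level $u'=u_k-tW$. For $t\ge1$, let $X_t=\alpha(G+w_{u'}F)$.
- The term $X_0$ is $\alpha G$ for $\Gamma_k(a)$, so only the first phase is executed. For $Z_k(a)$ it is $\alpha G+\frac12RwF$.

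An *estimate*, marked by a hat, replaces each $\mathbb E[X_t]$ by the mean of $8^tm$ independent copies. All runs and estimates use fresh randomness.

**Lemma 3.2.** *An estimate deviates from its target by more than $\sigma$ with probability at most $2b^{-4}$.*

*Proof.* The definition of $q$ gives

$$\alpha\eta_{u_k}=\eta\,e^{-(\xi+o_k)/q},\qquad 0\le(\xi+o_k)/q\le\tfrac12 .\tag{4}$$

So $\alpha w_{u_k}\le w$. Also $e^{W/q}\le2$. Hence in every case $X_t$ lies in an interval of length at most $2^tRw$.

By Hoeffding's inequality, a sum of independent variables with ranges of lengths $l_1,l_2,\dots$ deviates from its mean by more than $\sigma$ with probability at most $2\exp(-2\sigma^2/\sum l_\nu^2)$. Here

$$\sum_\nu l_\nu^2\le\sum_{t\ge0}\frac{4^tR^2w^2}{8^tm}=\frac{2R^2w^2}{m}.$$

The claim follows from $w/\sigma=64W/\xi$ and the choice of $m$. □

**3.3. Algorithm.** The first phase proposes an upper bound $\tau$ on $V(i)$ from a small sample of actions. The second phase looks for an action whose value exceeds $\tau$.

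---

**Algorithm 1** A run at state $i$ and level $u>0$

*First phase.*

1. Inspect $i$ and compute an estimate $\hat U$ of $U_{u-W}(i)$.
2. Draw $\lceil\sqrt b\rceil$ actions from $\mathbb A(i)$, uniformly with replacement. Compute $\hat Z_1(a)$ and $\hat Z_2(a)$ for each. Let $\tau_0$ be $3\sigma$ plus the largest of these estimates.
3. Let $\tau$ be the point of $[\hat U+\sigma-w,\ \hat U+\sigma]$ nearest to $\tau_0$. Return $G:=\tau-\hat U+2\sigma$.

*Second phase.*

4. If $\tau=\hat U+\sigma$, return $F:=0$.
5. For all $a\in\mathbb A(i)$ and $k=1,2$, compute $\mu_k(a):=(\tau-\hat\Gamma_k(a)-\sigma)/w$.
6. Submit each action $a$ to the following tests, stopping at its first failure.
   - **Test 1.** If $\mu_1(a)<0$, the action passes. Otherwise draw one 1-flag with probability $\max\{0,1-\mu_1(a)\}$. The action passes if a flag is drawn and equals $1$.
   - **Test 2.** If $\mu_2(a)<1/(8W)$, the action passes. Otherwise draw up to $\ell$ batches of $n$ 2-flags. The action fails as soon as a batch has fewer than $n\mu_2(a)/2$ ones. It passes if no batch does.
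   - **Test 3.** Compute $\hat Z_3(a)$. The action passes if $\hat Z_3(a)+\sigma>\tau+Rw$.
7. Return $F:=1$ if some action passes all three tests, and $F:=0$ otherwise.

---

We have $G\in[3\sigma-w,3\sigma]\subseteq[-w,w]$, as required. A run calls only levels at most $u-W$. So the recursion is finite, and we may argue by induction on $\lceil u/W\rceil$.

For the analysis, imagine that the estimates of step 5 and Test 3 are generated for all actions, whether or not they are used. Call a run *good* if all its own estimates are within $\sigma$ of their targets. There are at most $6b$ of them. By Lemma 3.2, a run is good with probability at least $1-b^{-2}$. The flags drawn in Tests 1 and 2 are independent of these estimates.

The next lemma shows that a flag adds $w_u$ to the upper bound on $V(i)$, but $Rw_u$ to the lower bound.

**Lemma 3.3.** *For every state $i$ and every level $u$,*

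$$\gamma_u(i)+Rw_u\varphi_u(i)-\eta_u\ \le\ V(i)\ \le\ \gamma_u(i)+w_u\varphi_u(i).\tag{5}$$

*In particular, $V(i)\le U_u(i)\le V(i)+\eta_u$.*

*Proof.* For $u\le0$ the claim holds because $0\le V(i)\le1\le\eta_u$. Let $u>0$, and write $V=V(i)$.

By (4), we have $w/2\le\alpha w_{u_k}\le w$ and $\alpha\eta_{u_k}\le\eta-(\xi+o_k)h/2$. Averaging the induction hypothesis over the successors of an action therefore gives

$$Q_i(a)\le\Gamma_k(a)+w\Phi_k(a),\qquad Z_k(a)\le V+\eta-8\sigma.\tag{6}$$

Since $\eta_{u-W}\le\eta+2Wh$, the induction hypothesis at $i$ gives

$$V\le U_{u-W}(i)\le V+\eta+w/2.\tag{7}$$

Put $g:=U_{u-W}(i)+G$, so that $\mathbb E[g]=\gamma_u(i)$. In every run, $V-w\le g\le V+\eta+3w/2$. In a good run, $\tau+\sigma\le g\le\tau+3\sigma$.

*The left inequality.* Consider a good run. By (6), $\tau_0\le V+\eta-4\sigma$. By (7) and $w\ge12\sigma$, the same bound holds for $\hat U+\sigma-w$. Hence it holds for $\tau$. If $F=1$, then Test 3 and (6) give $\tau+Rw\le V+\eta-6\sigma$. In both cases,

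$$g+RwF\le V+\eta-\sigma .$$

Including the runs that are not good and using (2), we obtain

$$\mathbb E[g+RwF]\le V+\eta-\sigma+2Rwb^{-2}\le V+\eta .$$

*The right inequality.* Condition on the sampled actions and on all estimates, and suppose that the run is good. We claim that

$$\mathbb P[F=1]\ge\frac{V-\tau}{w}-\ell e^{-W}.\tag{8}$$

We may assume $V>\tau$. By (7), $V\le\hat U+\sigma\le\tau+w$. So the run does not stop in step 4, and $(V-\tau)/w\le1$. Let $a$ be an optimal action. By (6),

$$\Phi_k(a)\ge\mu_k(a)+\frac{V-\tau}{w}\qquad(k=1,2).$$

If $\mu_1(a)<0$, then $a$ passes Test 1. Otherwise it passes with probability

$$\max\{0,1-\mu_1(a)\}\,\Phi_1(a)\ge\Phi_1(a)-\mu_1(a)\ge\frac{V-\tau}{w}.$$

If batches are drawn in Test 2, then $\Phi_2(a)\ge\mu_2(a)\ge1/(8W)$. By the Chernoff bound, a batch has fewer than $n\Phi_2(a)/2$ ones with probability at most $e^{-n\Phi_2(a)/8}\le e^{-W}$. So $a$ fails Test 2 with probability at most $\ell e^{-W}$.

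Finally, $Jh/2=Rw$ and (6) give $Z_3(a)\ge V+Rw>\tau+Rw$. So $a$ passes Test 3. This proves (8).

It follows from (8) and (2) that

$$\mathbb E[g+wF]\ge V+\sigma-w\ell e^{-W}-2wb^{-2}\ge V.\qquad\square$$

The *work* of a run is its number of inspections, including those of recursive calls. Put $T_u:=e^{u+W}$.

**Lemma 3.4.** *The expected work of a run at level $u$ is at most $T_u$. The expected work of its first phase is at most $4me^{-W}T_u$.*

*Proof.* Let $u>0$ and put $T':=T_{u_1}=e^{-\xi}T_u/b$. Then $T_{u_2}\le3T'$ and $T_{u_3}\le b^{1/4}T'$. The randomness of a recursive call is independent of the decision to make it. We may therefore charge each call its bound from the induction hypothesis.

Since $8e^{-W}\le1/2$, an estimate with top level $u'$ has expected work at most

$$\sum_{t\ge0}8^tme^{-tW}T_{u'}\le2mT_{u'}.$$

An estimate of $\Gamma_k(a)$ uses only first phases at its top level. Its expected work is at most $(4m^2+16m)e^{-W}T_{u_k}\le5m^2e^{-W}T_{u_k}$.

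By (1), the first phase has expected work at most

$$1+2me^{-W}T_u+8m\lceil\sqrt b\rceil T'\le4me^{-W}T_u .$$

Step 5 has expected work at most $20m^2e^{-W}T_u$.

It remains to treat step 6. Call an action *typical* if its value of $\max\{Z_1,Z_2\}$ is at most that of some action drawn in step 2. Among $\lceil\sqrt b\rceil+1$ independent uniform actions, the last is strictly the largest with probability at most $1/\sqrt b$. So the expected number of atypical actions is at most $\sqrt b$.

Let $a$ be typical in a good run that reaches step 6. Then $\tau\ge\tau_0\ge Z_k(a)+2\sigma$ for $k=1,2$. Hence

$$\mu_1(a)\ge\frac R2\Phi_1(a),\qquad \mu_2(a)\ge\frac R2\Phi_2(a)+\frac1{8W}.\tag{9}$$

Thus $a$ does not pass Test 1 or Test 2 automatically. By (9) and Markov's inequality, it survives a batch with probability at most $4/R\le1/2$. So Test 2 uses at most two batches in expectation, and $a$ passes it with probability at most $2^{-\ell}\le1/b$.

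If $\mu_1(a)\ge1$, no flag is drawn for $a$. Otherwise, by (9) and $R=12n$, Tests 1 and 2 have expected work at most

$$(1-\mu_1(a))\big(1+6n\Phi_1(a)\big)T'\le(1-\mu_1(a))(1+\mu_1(a))\,T'\le T'.$$

Thus the flags that are skipped pay for the batches.

All other work in step 6 belongs to atypical actions, to actions of a run that is not good, or to typical actions of a good run that reach Test 3. The expected number of these is at most $\sqrt b+2\le3\sqrt b$. Each is charged at most

$$(1+3n\ell+2mb^{1/4})T'\le3mb^{1/4}T'.$$

Altogether the expected work is at most $(e^{-\xi}+24m^2e^{-W}+9mb^{-1/4})T_u$. By (3), this is at most $T_u$. □

We can now prove the approximation theorem.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $b\ge2$, $\alpha\in[1/2,1)$, and*

$$D_b:=1+C\exp\big(-(\log b)^{1/3}/180\big).$$

*For MDPs with at most $b$ actions per state and arbitrarily many successors, there is a randomized algorithm such that:*

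*(i) the expected number of inspected states is at most*

$$\lceil\log(1/\delta)\rceil\,(bD_b)^{r+2};$$

*(ii) it returns bounds with $\overline v_{i_0}-\underline v_{i_0}\le\varepsilon$, and $\underline v_{i_0}\le v^\alpha_{i_0}\le\overline v_{i_0}$ with probability at least $1-\delta$.*

*In particular, $q^*(b,\infty,\alpha)\le\kappa+\log D_b/\log(1/\alpha)$.*

*Proof.* First let $b\ge b_0$. Put $u:=1+q\log(v^\alpha_{\max}/\varepsilon)$ and $\nu:=\lceil\log(1/\delta)\rceil$. Estimate $U_u(i_0)$ by its telescoping sum, using $8^tm\nu$ runs at level $u-tW$. The calculation in Lemma 3.2 shows that the result $\hat U$ has error at most $\sigma_u$, except with probability $2b^{-4\nu}\le\delta$. In that case Lemma 3.3 gives

$$V(i_0)\in[\hat U-\eta_u-\sigma_u,\ \hat U+\sigma_u].$$

This interval has length $\eta_u(1+\xi/(8q))\le\eta_{u-1}=\varepsilon/v^\alpha_{\max}$. Converting savings back to costs proves (ii).

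By Lemma 3.4 and (1), the expected work is at most

$$2m\nu e^{W+1}\Big(\frac{v^\alpha_{\max}}{\varepsilon}\Big)^q\le\nu b\,\alpha^{-q(r+1)}=\nu b\,(be^{2\xi})^{r+1}.$$

Since $\xi\le e^{1/6}\exp(-(\log b)^{1/3}/180)$, we have $e^{2\xi}\le D_b$ for a suitable $C$. This proves (i).

For $b<b_0$, run the algorithm with the parameter $b_0$. The finitely many such $b$ are covered by increasing $C$. □

**Remark 3.6.** The algorithm uses the transition probabilities only to sample successors. It therefore also works when the expected stage costs are available and the transitions are given by a simulator.

## 4. MDPS THAT REQUIRE A LARGER EXPONENT

In view of Theorem 3.5, one might expect that $D_b$ can be taken equal to $1$ for large $b$. We show that this is false. Fix a parameter $\lambda\ge2$ and put

$$k:=4(\lambda+1)^2,\qquad B:=4\log k,\qquad K:=e^{5B\lambda+5},\qquad \theta:=\frac1{\lambda(1+2BK^2)} .$$

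Then $\theta=\exp(-O(\lambda\log\lambda))$. Moreover, $\theta\le1/K<10^{-3}$ and $2(\lambda+1)\theta\le1$. Let $b\ge2$, and let $d\ge3b/\theta^2$ be an integer.

**4.1. Markov Decision Process Model.** Consider the complete tree of height $H$ in which every inner state has $b$ actions and every action has $d$ equally likely successors. Inner states have stage cost $c_{\max}$. Each leaf is absorbing and carries a bit. Its stage cost is $0$ if the bit is $1$, and $c_{\max}$ otherwise.

At the root we have $V=\alpha^HY$, where $Y$ is obtained from the bits by alternately averaging over successors and maximizing over actions. Only the bits are unknown, so it suffices to count inspected leaves.

For $x\in\{0,1\}$ we define distributions $\mathcal D_H^x$ on the bits, together with their noisy versions

$$\mathcal N_H^x:=(1-\theta)\mathcal D_H^x+\theta\,\mathcal D_H^{1-x}.$$

- Under $\mathcal D_0^x$, the single bit equals $x$ with probability $2/3$.
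- Under $\mathcal D_{H+1}^0$, the $bd$ subtrees of the root are independent with law $\mathcal N_H^0$.
- Under $\mathcal D_{H+1}^1$, one action is chosen uniformly. Its $d$ subtrees have law $\mathcal N_H^1$ and the others have law $\mathcal N_H^0$, all independently.

All these distributions have full support. Let $y_H^x$ be the mean of $Y$ under $\mathcal D_H^x$, and let $\Delta_H:=y_H^1-y_H^0$.

**Lemma 4.1.** *We have $\Delta_H\ge e^{-5\theta H}/3$. For $H\ge1$, the standard deviation of $Y$ under $\mathcal D_H^x$ is at most $2\theta\Delta_H$.*

*Proof.* For $H=0$ we have $\Delta_0=1/3$, and both variances equal $2\Delta_0^2$. Suppose that $\Delta_H>0$ and that both variances at height $H$ are at most $2\Delta_H^2$.

Under $\mathcal N_H^0$ and $\mathcal N_H^1$, the means of $Y$ are $\tilde y^0=y_H^0+\theta\Delta_H$ and $\tilde y^1=y_H^1-\theta\Delta_H\ge\tilde y^0$. The variances are at most $3\Delta_H^2$. At height $H+1$, given the chosen action if there is one, $Y$ is a maximum of $b$ averages. Each has variance at most $3\Delta_H^2/d$, and the largest of their means is $\tilde y^x$. Hence under $\mathcal D_{H+1}^x$,

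$$\mathbb E\big[(Y-\tilde y^x)^2\big]\le3b\Delta_H^2/d\le\theta^2\Delta_H^2 .$$

So $\Delta_{H+1}\ge(1-4\theta)\Delta_H\ge e^{-5\theta}\Delta_H$. The new standard deviations are at most $\theta\Delta_H\le2\theta\Delta_{H+1}$, which continues the induction. □

**4.2. Information per Inspection.** Each stage loses a fraction $O(\theta)$ of the difference in value. We show that it loses the much larger fraction $\lambda\theta$ of the information, in addition to the factor $b$. Define

$$\psi(x,y):=y-x+x\log(x/y),\qquad f(z):=\psi(1,z)=z-1-\log z,$$

$$f_\theta(z):=\psi\big(1-\theta+\theta z,\ \theta+(1-\theta)z\big).$$

**Lemma 4.2.** *Let $L_1,\dots,L_b$ be positive random variables with finitely many values. Suppose that $\mathbb E[L_a]=\mathbb E[L_aL_{a'}]=1$ for all $a\ne a'$. Then*

$$\mathbb E\,f_\theta\Big(\frac1b\sum_aL_a\Big)\le\frac{1-\lambda\theta}{b}\sum_a\mathbb E f(L_a).$$

*Proof.* The function $\psi$ is convex, so $f_\theta$ is convex. Averaging over all pairs $a\ne a'$ therefore reduces the claim to $b=2$.

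We first bound $\chi:=f-f_\theta$ from below. Write $x=1-\theta+\theta z$ and $y=\theta+(1-\theta)z$. Then

$$(x,y)=(1-2\theta)(1,z)+\theta(1+z,1+z).$$

Since $\psi$ is convex, positively homogeneous, and zero on the diagonal, we get $f_\theta\le(1-2\theta)f$. So $\chi\ge0$ everywhere.

Let $z<1/k$ and $t=1/z$. Then $y\le x\le1$, so $f_\theta(z)=xf(y/x)\le f(y)$. Hence $\chi(z)\ge\log(1+\theta(t-1))-\theta$. Bernoulli's inequality and $\sqrt t\ge2(\lambda+1)$ give

$$t^{(\lambda+1)\theta}\le1+2(\lambda+1)\theta(\sqrt t-1)\le1+\theta(t-1).$$

Since $\log t\ge\max\{1,f(z)\}$, it follows that

$$\chi(z)\ge\lambda\theta f(z)\qquad(z<1/k).\tag{10}$$

Now let $z>K$. We have $y-x\le z-1$, $\log y\ge\log z-2\theta$, and $\log x\le x-1=\theta(z-1)$. Therefore

$$\chi(z)\ge x\log(y/x)-\log z\ge\theta(z-1)\big(\log(y/x)-3\big).$$

Moreover, $y/x\ge1/(2/z+2\theta)\ge K/4$ and $z-1\ge f(z)$. Thus

$$\chi(z)\ge5B\lambda\theta f(z)\qquad(z>K).\tag{11}$$

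For the remaining range we use

$$f(z)\le B(z-1)^2\qquad(z\ge1/k).\tag{12}$$

For $z\ge1/2$ this follows from $f(z)\le(z-1)^2/z$. For $1/k\le z\le1/2$ it follows from $f(z)\le\log k$.

Put $Z:=(L_1+L_2)/2$, $\bar Z:=\min\{Z,K\}$, and $\Lambda:=\log(Z/\sqrt{L_1L_2})\ge0$. Then

$$\tfrac12\big(f(L_1)+f(L_2)\big)=f(Z)+\Lambda,\qquad L_1L_2=Z^2e^{-2\Lambda}\ge\bar Z^2-2K^2\Lambda .$$

We have $\mathbb E[L_1L_2]=\mathbb E[Z]=1$, and $z\le2f(z)$ for $z>K$. Consequently,

$$\mathbb E\big[(\bar Z-1)^2\big]\le2K^2\mathbb E[\Lambda]+2\mathbb E[Z-\bar Z]\le2K^2\mathbb E[\Lambda]+4\mathbb E[f(Z);Z>K].$$

Together with (12), this gives

$$\mathbb Ef(Z)\le\mathbb E[f(Z);Z<1/k]+5B\,\mathbb E[f(Z);Z>K]+2BK^2\mathbb E[\Lambda].$$

Multiply by $\lambda\theta$, and use (10), (11), $\chi\ge0$, and the definition of $\theta$. We obtain

$$\lambda\theta\,\mathbb E[f(Z)+\Lambda]\le\mathbb E[\chi(Z)+\Lambda].$$

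This is equivalent to $\mathbb Ef_\theta(Z)\le(1-\lambda\theta)\,\mathbb E[f(Z)+\Lambda]$, which is the claim. □

**Lemma 4.3.** *Let $H\ge1$. Suppose that a randomized algorithm estimates $Y$ to within $e^{-5\theta H}/12$ with probability at least $2/3$, for every assignment of the bits. Then for some assignment it inspects at least $\frac16b^He^{(\lambda-1)\theta H}$ leaves in expectation.*

*Proof.* The *transcript* of a deterministic algorithm is the partial assignment that it has read when it stops. Let $\rho_H$ be the smallest number such that, for every deterministic algorithm on the tree of height $H$, the relative entropy of its transcripts satisfies

$$\mathrm{KL}\big(\text{transcript under }\mathcal N_H^0\,\big\|\,\text{transcript under }\mathcal N_H^1\big)\le\rho_H\,\mathbb E_{\mathcal N_H^0}[I].$$

Here $I$ is the number of inspected leaves. For a single leaf the likelihood ratios are at most $2$, so $\rho_0\le1$.

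Fix a deterministic algorithm for height $H+1$. Unless indicated otherwise, expectations refer to $\mathcal D^0_{H+1}$. Restrict the transcript to the $j$-th subtree of action $a$. Let $L_{aj}$ be the probability of this restriction under $\mathcal N_H^1$, divided by its probability under $\mathcal N_H^0$. Put $L_a:=\prod_jL_{aj}$.

The subtrees are independent. Once all other subtrees are fixed, the algorithm is a deterministic algorithm on subtree $(a,j)$. Hence $\mathbb E[-\log L_{aj}]$ is at most $\rho_H$ times the expected number of leaves inspected there.

The variable $L_a$ is the likelihood ratio of the transcript for the product distribution in which the subtrees of $a$ have law $\mathcal N_H^1$. Likewise, $L_aL_{a'}$ is the likelihood ratio when the subtrees of two different actions $a$ and $a'$ have this law. So both have expectation $1$. In particular,

$$\sum_a\mathbb Ef(L_a)=\sum_{a,j}\mathbb E[-\log L_{aj}]\le\rho_H\,\mathbb E[I].$$

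The likelihood ratio of $\mathcal D^1_{H+1}$ is $L:=\frac1b\sum_aL_a$. Those of $\mathcal N^0_{H+1}$ and $\mathcal N^1_{H+1}$ are $1-\theta+\theta L$ and $\theta+(1-\theta)L$. Since $\mathbb E[L]=1$, the relative entropy of the transcripts under these two laws equals $\mathbb Ef_\theta(L)$. Furthermore, $\mathbb E_{\mathcal N^0_{H+1}}[I]\ge(1-\theta)\mathbb E[I]$. Lemma 4.2 now yields

$$\rho_{H+1}\le\frac{1-\lambda\theta}{(1-\theta)b}\,\rho_H\le\frac{e^{-(\lambda-1)\theta}}{b}\,\rho_H .$$

Thus $\rho_H\le b^{-H}e^{-(\lambda-1)\theta H}$.

Now take the randomized algorithm, and guess $x$ by comparing its output with $(y_H^0+y_H^1)/2$. By Lemma 4.1 its tolerance is at most $\Delta_H/4$. By the same lemma and Chebyshev's inequality, $|Y-y_H^x|\ge\Delta_H/4$ has probability at most $64\theta^2$ under $\mathcal D_H^x$. Under $\mathcal N_H^x$, the guess is therefore wrong with probability at most $1/3+64\theta^2+\theta<0.35$.

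Averaged over the random choices of the algorithm, the total variation distance $\mathrm{TV}$ between the two transcripts is thus at least $0.3$. By Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and Jensen's inequality, the average relative entropy is at least $0.18$. Hence $\mathbb E_{\mathcal N_H^0}[I]\ge0.18/\rho_H$. □

**Theorem 4.4.** *Let $b\ge2$ and $\alpha\in(0,1)$. Let $\theta$ be defined as above for $\lambda=5\kappa+2$. Then for every $d\ge3b/\theta^2$,*

$$q^*(b,d,\alpha)\ \ge\ \kappa+\frac{\theta}{\log(1/\alpha)+5\theta}\ >\ \kappa .$$

*Proof.* It suffices to treat finite $d$. Let $H$ be the largest integer with $\varepsilon/v^\alpha_{\max}\le(\alpha e^{-5\theta})^H/12$. For small $\varepsilon$ we have $H\ge1$. A solution of Problem 2.1 on the tree of height $H$ gives an estimate of $Y$ as in Lemma 4.3. Letting $\varepsilon\to0$, we get

$$q^*(b,d,\alpha)\ge\frac{\log b+(\lambda-1)\theta}{\log(1/\alpha)+5\theta}=\kappa+\frac{\theta}{\log(1/\alpha)+5\theta}.\qquad\square$$

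Lemma 4.3 does not involve the discount factor, so it also applies to finite horizons.

**Corollary 4.5.** *Fix $b\ge2$ and $\beta>0$. Consider $H$-stage problems with at most $b$ actions per state and terminal payoffs in $[0,1]$. No algorithm estimates the optimal value of all these problems to within $\varepsilon$, with probability $2/3$, using $O(b^H(H/\varepsilon)^\beta)$ inspections in expectation.*

*Proof.* Take $\lambda=5\beta+2$ and $\varepsilon=e^{-5\theta H}/12$. The bound of Lemma 4.3, divided by $b^H(H/\varepsilon)^\beta$, is a constant multiple of $e^{\theta H}/H^\beta$. This is unbounded in $H$. □

**4.3. Comparison.** For fixed $\alpha$, the parameter $\lambda$ in Theorem 4.4 is $O(\log b)$. Theorems 3.5 and 4.4 therefore combine as follows.

**Corollary 4.6.** *For every $\alpha\in[1/2,1)$ there is a constant $C_\alpha$ such that, for all sufficiently large $b$,*

$$\exp(-C_\alpha\log b\,\log\log b)\ \le\ q^*(b,\infty,\alpha)-\kappa\ \le\ C_\alpha\exp\big(-(\log b)^{1/3}/180\big).$$

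The corresponding excess over $\kappa$ is $\log d/\log(1/\alpha)$ in [HRT]. It is more than $\kappa$ for the method of [BJKK23].

**4.4. Limitations.** In contrast to the bounds of [HRT], ours hold only with probability $1-\delta$. The constants $b_0$ and $C$ are very large, so Theorem 3.5 is a statement about growth rates and does not give a practical method. For $b<b_0$ it replaces $d$ only by a large absolute constant. Theorem 4.4 needs many successors and says nothing about, for example, $d=2$.

## 5. CONCLUSION

We have shown that the number of successors can be removed from the local approximation theorem of [HRT] if a small probability of error is accepted. Random transitions then cost a bounded factor per stage, and this factor tends to $1$ as the number of actions grows. It is nevertheless larger than $1$ for every $b\ge2$ and every discount factor. The exact size of the excess in Corollary 4.6 remains to be determined, as does the question whether it is positive already for $d=2$.
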